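# How many slices does a link need? Near-optimal hierarchical scheduling of deadline traffic at a fixed service rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network slicing; Generalized Processor Sharing; Statistical delay guarantees; Online learning

## Abstract

We compare hierarchical scheduling, in which first-in-first-out (FIFO) slices share a link through static weights, with the best of all schedulers at the same capacity. The link has a fixed rate and load $1-\varepsilon\ge 1/2$. Users are independent and have bounded i.i.d. arrivals. Each user has its own deadline, at least $\log(1/\delta)$ times the longest one-slot burst (and at least $\log(1/\delta)$ slots), and may miss it for a fraction $\delta\le\varepsilon^2$ of its traffic. We prove that if any scheduler meets these requirements, then $s$ slices with static weights meet them after all deadlines are multiplied by a factor of order

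$$\varepsilon^{-1/s}\Big(1+\tfrac1s\log\tfrac1\varepsilon\Big)^{1-1/s}.$$

The implied constant is independent of the number of users and of their deadlines, and is polylogarithmic in a burstiness ratio. For bounded burstiness ratio, the order is worst-case optimal for every $s$ and $\varepsilon$. Hence $\Theta(\log(1/\varepsilon))$ FIFO slices are necessary and sufficient for a constant factor. Neither per-user weights nor strict priorities between FIFO slices achieve a constant factor. Finally, we give a rule that learns the weights from one-bit reports of missed deadlines, drops no packets, and has a total learning cost that does not grow with the horizon.

## 1. Introduction

Network slicing divides a scheduling problem in two. Flows with similar Quality of Service (QoS) requirements are placed in one slice and served there by a simple rule. A slice-level scheduler, typically Generalized Processor Sharing (GPS) [2], then splits the link according to one weight per slice. It does not look at individual packets or their deadlines.

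Song, de Veciana and Shakkottai [1] showed how to tune these weights online. Their algorithm, CHOOC, treats the reward rate as a black-box function and has sublinear regret against the best weights for a given partition into slices. Their experiments also suggest that the partition can matter more than the weights. In Table 3 of [1], tuning the weights improves the reward rate over equal weights by less than $0.03$, whereas changing the grouping changes it by more than $0.08$.

This raises a question about the architecture itself. With the best grouping and the best weights, how close does it come to an unrestricted scheduler, and how many slices does it need?

We answer this for the deadline rewards of [1], on a link with a fixed service rate and FIFO slices. We assume independent users with bounded i.i.d. arrivals, load $1-\varepsilon\ge1/2$, a common miss fraction $\delta\le\varepsilon^2$, and deadlines that are not too short (Assumptions 1 and 2). The hierarchical scheduler gets no extra capacity. Its loss is measured by the *stretch*, the factor by which deadlines must be multiplied. The benchmark may know all future arrivals. Our contributions are as follows.

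**1. The Price of $s$ Slices.** Define

$$\Gamma_s=\varepsilon^{-1/s}\Big(1+\tfrac1s\log\tfrac1\varepsilon\Big)^{1-1/s}. \tag{1}$$

An explicit grouping into at most $s$ slices, with suitable static weights, has stretch $O(\Gamma_s\log^2(2\kappa))$, where $\kappa$ is the burstiness ratio of Section 2.1 (Theorem 1). The grouping uses only mean loads and deadlines. For bounded $\kappa$, one slice costs $1/\varepsilon$, two slices cost $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$, and $O(\log(1/\varepsilon))$ slices cost a constant. The main tool is an approximate conservation law for *worst-case* GPS delays, valid for every weight vector (Lemma 3).

**2. Learning Without Black-Box Search.** For this grouping, it suffices to raise slightly the weight of any slice that misses its stretched deadline too often. The expected late work by time $\tau$ then exceeds the permitted fraction $\delta$ by a quantity independent of $\tau$ and polynomial in $1/\varepsilon$ and the number of slices (Theorem 2). No cycle is clipped.

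**3. Matching Limits.** There are instances with $\kappa\le2$ on which $s$ FIFO slices need stretch $\Omega(\Gamma_s)$ under *any* slice-level rule. Both levels of the hierarchy are also needed. Strict priorities between any number of FIFO slices can need stretch $\Omega(\log(1/\varepsilon))$, and GPS with one weight per user can need $\Omega(1/\varepsilon)$ (Theorem 3).

### 1.1. Related work

**Optimal Deadline Scheduling.** Earliest Deadline First (EDF) is optimal for deterministic delay bounds on one link [3,4]. Largest Weighted Delay First is optimal for large-deviation delay exponents [5]. Both compare packets across all flows, which a weight-based slice scheduler does not do. Statistical admission regions of GPS and EDF were compared in [6].

**GPS and Its Weights.** Parekh and Gallager [2] obtained worst-case delays for token-bucket traffic. Burchard and Liebeherr [7] extended their service curve to concave envelopes, and we use that theorem. Weight selection has been studied for deterministic constraints [8] and for statistical ones, mainly with two classes [9,10]. These works evaluate or optimize performance within the GPS family. We are not aware of an earlier constant-factor comparison between static weights and all schedulers, for statistical deadlines at equal capacity, that is uniform in the load and the number of users.

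**Few Classes and Network Slicing.** Lehoczky and Sha [11] bounded the utilization lost when periodic traffic shares few priority levels. Their bound depends on the range of the periods. Chen and Dong [12] showed that two size-based classes attain a heavy-traffic scaling similar to that of shortest remaining processing time. Xu and Andersland [13] aggregate flows into classes within a state-based scheduler for worst-case guarantees. Multiplexing and isolation for given slices are studied in [14,15].

**Online Learning.** CHOOC [1] allows fading channels and general rewards, and competes with static weights for a fixed partition without any stretch. Theorem 2 has a narrower model and needs a stretch, but it competes with all schedulers. Neither result contains the other.

**Borrowed Ideas.** Our feasibility condition is an analogue, for small miss fractions, of the conservation laws for mean delays [16,17]. Passing from random traffic to envelopes that hold with high probability is standard in statistical network calculus [18]. The weight-raising argument is in the spirit of Yates's monotone power control [19]. Our rounds are the queueing cycles of [1], with a minimum length as in Remark 7 there.

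### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Vectors are bold, and logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

## 2. System model

### 2.1. Traffic and service model

A link serves $n$ users at rate one. Work is divisible and is measured in slots of airtime, so users may have different fixed transmission rates. At the start of slot $t=0,1,\dots$, user $i$ receives $A_i[t]$ units of work. The system starts empty.

**Assumption 1** (*Traffic*). The variables $A_i[t]$ are independent over $i$ and $t$, and identically distributed over $t$. They take values in $[0,M]$, where $M\ge1$, and have mean $\rho_i$ and variance $\sigma_i^2>0$. The load is $\rho=\sum_i\rho_i=1-\varepsilon$, with $0<\varepsilon\le1/2$.

For a set $U$ of users, put $\rho(U)=\sum_{i\in U}\rho_i$ and $\sigma^2(U)=\sum_{i\in U}\sigma_i^2$. Its *residual capacity* is $r(U)=1-\rho(U)\ge\varepsilon$. The *burstiness ratio* is $\kappa=\max_iM\rho_i/\sigma_i^2$, so that

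$$M\rho(U)/\kappa\le\sigma^2(U)\le M\rho(U).$$

For example, Bernoulli arrivals of unit packets with $\rho_i\le1/2$ have $M=1$ and $\kappa\le2$.

We use two standard estimates. Let $Z$ be a centered sum of independent $[0,M]$-valued variables, with variance $v$. Then

$$v\theta^2/6\le\log\mathbb Ee^{\theta Z}\le v\theta^2\qquad(0\le\theta\le1/M). \tag{2}$$

The upper bound follows from $e^x\le1+x+x^2$ for $|x|\le1$. For the lower bound, the exponentially tilted law of each summand has density at least $1/e$, so the second derivative in $\theta$ is at least $v/e$. Chernoff's bound with $\theta=\min(\sqrt{y/v},1/M)$ gives

$$\mathbb P\big(Z>2\sqrt{vy}+2My\big)\le e^{-y}\qquad(y>0). \tag{3}$$

### 2.2. Hierarchical scheduler

A hierarchical scheduler consists of a partition $U_1,\dots,U_m$ of the users and positive weights $\boldsymbol w=(w_1,\dots,w_m)$. Each slice serves its work in FIFO order, with ties broken arbitrarily, and discards nothing. At every instant the backlogged slices share the link in proportion to their weights. Over one slot this is the allocation of Algorithm 1 in [1], without rounding to resource blocks.

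### 2.3. Deadlines and the benchmark

Given deadlines $\boldsymbol d$, work of user $i$ that arrives at time $t$ is *late* if it has not been served by time $t+d_i$. The *late fraction* of user $i$ is

$$\limsup_{\tau\to\infty}\frac1{\rho_i\tau}\,\mathbb E[\text{late work of user }i\text{ among its arrivals in the first }\tau\text{ slots}].$$

A scheduler *meets* $(\boldsymbol d,\delta)$ if every user's late fraction is at most $\delta$. We call $(\boldsymbol d,\delta)$ *feasible* if some scheduler meets it. That scheduler may serve work in any order, discard work (which counts as late), and know the future.

Throughout, $L=\log(1/\delta)$ and $u=ML$.

**Assumption 2** (*Requirements*). $0<\delta\le\varepsilon^2$, and $d_i\ge u$ for all $i$.

Assumption 1 and the bound $\delta\le\varepsilon^2$ are in force in every lemma below. They imply $\delta\le1/4$, $L>1$ and $u>M$.

For a deadline vector $\boldsymbol D$, let $B_{\boldsymbol D}(U)=\sum_{i\in U}\rho_iD_i$. This is roughly the backlog that the users in $U$ can hold without becoming late.

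**Definition 1.** The vector $\boldsymbol D$ is *$\gamma$-adequate* if $D_i\ge\gamma u$ for all $i$ and

$$B_{\boldsymbol D}(U)\ge\gamma\,\frac{\sigma^2(U)L}{r(U)}\qquad\text{whenever }\rho(U)\ge\tfrac12 .$$

If $\boldsymbol D$ is $\gamma$-adequate, then $G\boldsymbol D$ is $G\gamma$-adequate. Also $B_{\boldsymbol D}(U)\ge\gamma u\rho(U)\ge\gamma\sigma^2(U)L$ for every $U$, so

$$r(U)B_{\boldsymbol D}(U)\ge\tfrac\gamma2\,\sigma^2(U)L\qquad\text{for all }U. \tag{4}$$

## 3. Algorithm design and analysis

We first show that feasible deadlines are adequate. We then group the users while losing only a factor $O(\Gamma_s)$ in adequacy. Finally we show that static weights can meet sufficiently adequate slice deadlines.

### 3.1. A necessary condition

Fix $c_0=2^{-19}$.

**Lemma 1.** *Suppose that $D_i\ge u$ for all $i$, that $\rho(U)\ge1/2$, and that $B_{\boldsymbol D}(U)<c_0\sigma^2(U)L/r(U)$. Then there is a positive integer $T\le u/\varepsilon^2$ with the following property. Let $Y$ be the total work of users $i\in U$ arriving in slots $t\ge0$ with $t+D_i\le T$. Then $\mathbb E(Y-T)^+>\delta T$. If $L\ge144$, then also $\mathbb P(Y>T)\ge\delta^{1/4}/4$.*

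**Proof.** Abbreviate $B=B_{\boldsymbol D}(U)$, $r=r(U)$ and $\sigma^2=\sigma^2(U)$, and take $T=\lceil4B/r\rceil$. Since $B\ge u/2\ge r$, we have $T\le5B/r\le u/\varepsilon^2$. The hypothesis and $B\ge ML/2$ also give $\sigma^2\ge2Mr$.

User $i$ contributes at least $T-D_i$ slots to $Y$. Hence $\mathbb EY\ge(1-r)T-B\ge T-2rT$, and $Z=Y-\mathbb EY$ satisfies

$$Y-T\ge Z-2rT.$$

The users in $U$ with $D_i>T/2$ have load at most $2B/T\le r/2$, and so variance at most $Mr/2\le\sigma^2/4$. Thus $v=\operatorname{Var}Y\ge\sigma^2T/4$. It follows that

$$v\ge\sigma^2B/r\ge2MB\ge M^2L,\qquad vL>\frac{rBT}{4c_0}\ge\frac{r^2T^2}{20c_0}>(144\,rT)^2 .$$

Suppose $L<144$, so that $\sqrt v>12rT$. We have $\mathbb EZ^4\le3v^2+M^2v\le4v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt v/2$. Therefore $\mathbb EZ^+>3rT$ and $\mathbb E(Y-T)^+>rT\ge\delta T$.

Suppose $L\ge144$, and put $\theta=\sqrt{L/(16v)}\le1/(4M)$. By the Paley–Zygmund inequality and (2),

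$$\mathbb P\big(e^{\theta Z}\ge\tfrac12\mathbb Ee^{\theta Z}\big)\ge\tfrac14e^{-4v\theta^2}=\tfrac14\delta^{1/4}.$$

On this event $\theta Z\ge L/96-\log2\ge L/192$. So $Z\ge\sqrt{vL}/48>3rT$, and $Y-T>rT$. Since $r\ge\sqrt\delta$, we get $\mathbb E(Y-T)^+>\delta^{3/4}T/4\ge\delta T$. □

All the work counted in $Y$ arrives in the first $T$ slots and is due by time $T$. Under any scheduler at least $(Y-T)^+$ of it is late. Applying this to consecutive windows of $T$ slots gives:

$$\text{under Assumption 2, if }(\boldsymbol d,\delta)\text{ is feasible, then }\boldsymbol d\text{ is }c_0\text{-adequate.} \tag{5}$$

### 3.2. Grouping users into slices

Order the users so that $d_1\le\dots\le d_n$. Put $r_0=1$ and $r_i=r(\{1,\dots,i\})$. We let user $i$ *occupy* the interval $(r_i,r_{i-1}]$ and define $d(x)=d_i$ there. The function $d(\cdot)$ is nonincreasing and upper semicontinuous on $(\varepsilon,1]$.

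Given $s$, set

$$R=\varepsilon^{-1/s},\qquad \ell=1+\log R,\qquad Q=R\ell^{-1/s},\qquad q_0=1,\qquad q_k=\frac1{\ell Q^k}\quad(1\le k\le s). \tag{6}$$

Then $\Gamma_s=\ell Q=1/q_1$ and $q_s=\varepsilon$.

**Algorithm 1: Grouping.**

1. For $k=1,\dots,s-1$, choose $y_k\in[q_k,q_{k-1}]$ maximizing $x\,d(x)$.
2. Cut the ordered list of users just before each user that occupies some $y_k$.
3. Return the nonempty groups $U_1,\dots,U_m$, in order.

Let $\tilde d_i$ be the smallest deadline in the slice of user $i$. Call an ordered partition *tapered* if $m\le1/(2\varepsilon)$ and

$$r(U_1\cup\dots\cup U_j)\le2^{2-j}\qquad(1\le j\le m).$$

A tapered partition has $\rho(U_j)\le2^{3-j}$.

**Lemma 2.** *Suppose $s=1$ or $R\ge3$. Algorithm 1 returns a tapered partition with $m\le s$. If $\boldsymbol d$ is $\gamma$-adequate, then $\tilde{\boldsymbol d}$ is $\gamma/(36\Gamma_s)$-adequate.*

**Proof.** We have $m\le s\le\max(1,\log_3(1/\varepsilon))\le1/(2\varepsilon)$. If $s\ge2$, then $Q\ge R/\sqrt{1+\log R}\ge2$. For $j\ge2$, slice $j$ contains the user occupying some $y_k$ with $k\ge j-1$. The residual capacity after this slice is less than $y_k\le q_{k-1}\le2^{2-j}$. So the partition is tapered.

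Let $I(x)=\int_x^1d(y)\,dy$. Let $V$ be the piecewise linear function with $V(r_i)=\sigma^2(\{1,\dots,i\})$. By (4),

$$xI(x)\ge\tfrac\gamma2V(x)L \tag{7}$$

at every $x=r_i$. Between consecutive such points the left side is concave and the right side is affine. So (7) holds on all of $[\varepsilon,1]$.

Clearly $\tilde d_i\ge\gamma u$. Fix $U$ with $r=r(U)\le1/2$, and let $B=B_{\tilde{\boldsymbol d}}(U)$. The step function $\tilde d(\cdot)$ is nonincreasing and $U$ occupies a set of length $1-r$. Hence

$$B\ge\gamma u/2\qquad\text{and}\qquad B\ge\int_r^1\tilde d(x)\,dx .$$

Let $k\le s-1$ be the largest index with $q_k\ge2r$, so that $q_{k+1}<2r$. If $k=0$, then $1/r<2\Gamma_s$, and $\sigma^2(U)L/r\le2\Gamma_su\le4\Gamma_sB/\gamma$.

Now let $k\ge1$. For $j\le k$, the interval $(y_j/2,y_j]$ lies in $(r,1]$, and $\tilde d\ge d(y_j)$ on it. No point lies in more than two of these intervals, because $y_{j+2}\le q_{j+1}\le y_j/2$. Thus $B\ge\frac14\sum_{j\le k}y_jd(y_j)$. By the choice of $y_j$ and the bound $\log(q_{j-1}/q_j)\le\log\Gamma_s\le2\ell$,

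$$I(q_k)\le\sum_{j\le k}y_jd(y_j)\log\frac{q_{j-1}}{q_j}\le8\ell B .$$

Finally, $\sigma^2(U)\le V(q_k)+Mq_k$ and $1/r<2Q/q_k$. With (7), these give

$$\frac{\sigma^2(U)L}{r}\le2Q\Big(\frac{V(q_k)L}{q_k}+u\Big)\le\frac{2Q(16\ell+2)B}{\gamma}\le\frac{36\Gamma_sB}{\gamma}.\qquad\square$$

If $s\ge2$ and $R<3$, we run Algorithm 1 with a smaller number $s'$ of slices. We take the largest $s'$ with $\varepsilon^{-1/s'}\ge3$, or $s'=1$ if there is none. Then $\varepsilon^{-1/s'}<9$, so $\Gamma_{s'}<29\le29\Gamma_s$. This convention is understood from now on.

### 3.3. A conservation law for worst-case delays

Fix a partition. Give slice $k$ the concave *envelope*

$$E_k(t)=\lambda_kt+\alpha_k\sqrt t+\beta,\qquad\lambda_k=\rho(U_k),\quad\alpha_k=8\sqrt{\sigma^2(U_k)L},\quad\beta=53u.$$

For a set $J$ of slices, write $E_J=\sum_{j\in J}E_j$ and $w(J)=\sum_{j\in J}w_j$. Define

$$S_k(t)=\max_{J\subseteq[m]\setminus\{k\}}\ \frac{w_k}{w(J^c)}\big(t-E_J(t)\big)^+ .$$

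This function is convex and increasing, with $0\le S_k(t)\le t$. We use the following unit-rate case of Theorem 1 in [7].

**Fact** (*Burchard–Liebeherr*). *Suppose a GPS link starts empty, and every slice $j$ receives at most $E_j(t)$ work in every half-open interval of length $t>0$. Then a slice $k$ that is backlogged throughout an interval of length $t$ receives at least $S_k(t)$ service in that interval.*

The corresponding FIFO delay bound is

$$\Delta_k(\boldsymbol w)=\min\{D\ge0:\ S_k(t+D)\ge E_k(t)\text{ for all }t\ge0\}.$$

Call a nonempty set $K$ of slices *dominant* if $w(K^c)\le\frac\varepsilon2\min_{k\in K}w_k$. The full set $[m]$ is dominant for every $\boldsymbol w$.

**Lemma 3.** *Let $K$ be dominant. Put $r=1-\sum_{k\in K}\lambda_k$, $\alpha=\sum_{k\in K}\alpha_k$ and $T_K=16\alpha^2/r^2+4|K|\beta/r$. Then $S_k(t)\ge E_k(t)$ for all $k\in K$ and $t\ge T_K$. In particular $\Delta_k(\boldsymbol w)\le T_K$ for $k\in K$. Moreover,*

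$$\sum_{k\in K}\lambda_k\Delta_k(\boldsymbol w)\le\frac{20\alpha^2}{r}+2|K|\beta\Big(3+\log\frac{T_K}{\beta}\Big). \tag{8}$$

**Proof.** Let $g_k=(E_k-S_k)^+$. Fix $t$, let $K'=\{k\in K:g_k(t)>0\}$, and let $J=K\setminus K'$. If $K'$ is nonempty, dominance gives

$$\sum_{k\in K'}S_k(t)\ge\frac{w(K')}{w(K')+w(K^c)}\big(t-E_J(t)\big)^+\ge t-E_J(t)-\frac{\varepsilon t}2 .$$

Since $\varepsilon\le r$, in all cases

$$\sum_{k\in K}g_k(t)\le\Big(\alpha\sqrt t+|K|\beta-\frac{rt}2\Big)^+ . \tag{9}$$

The right side vanishes for $t\ge T_K$, which proves the first two claims.

For $k\in K$, let $p_k=\max_tg_k(t)$. Then

$$S_k(t+D)\ge E_k(t+D)-p_k\ge E_k(t)+\lambda_kD-p_k,$$

so $\lambda_k\Delta_k\le p_k$.

The peaks $p_k$ may occur at different times, so (9) does not bound their sum directly. However, $E_k-S_k$ is concave, and it is positive on $[0,\beta)$. Hence $g_k$ is positive and concave on an interval $[0,t_k)$ with $\beta\le t_k\le T_K$, and is zero afterwards. The maximum of a nonnegative concave function on an interval is at most twice its average. Therefore

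$$p_k\le\frac2{t_k}\int_0^{t_k}g_k(t)\,dt\le2\int_0^{T_K}\frac{g_k(t)}{\max(t,\beta)}\,dt .$$

The kernel on the right does not depend on $k$. Summing and using (9),

$$\sum_{k\in K}p_k\le4\alpha\sqrt{T_K}+2|K|\beta\Big(1+\log\frac{T_K}\beta\Big).$$

Now (8) follows from $\alpha\sqrt{T_K}\le4\alpha^2/r+2\alpha\sqrt{|K|\beta/r}\le5\alpha^2/r+|K|\beta$. □

The leading term of (8) has the same form as the requirement in Definition 1. The next lemma compares the two. From here on, when a deadline vector is constant on slices, $D_k$ denotes its value on slice $k$.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let the partition be tapered, and let $D_1\le\dots\le D_m$ be slice deadlines that are $\gamma$-adequate, with $\gamma\ge C_1\log^2(2\kappa)$. Then $\varepsilon^2T_{[m]}\le D_1/2$. Moreover, for every $\boldsymbol w$, every dominant set contains a slice $k$ with $\Delta_k(\boldsymbol w)\le D_k/2$.*

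**Proof.** Put $h=\log(2\kappa)\ge\log2$. We may assume $\gamma\ge1$. The constants $C$ in this proof do not depend on $C_1$.

Tapering gives $\sum_k\alpha_k\le8\sum_k\sqrt{u2^{3-k}}\le C\sqrt u$. Since $m\le1/(2\varepsilon)$, we get $T_{[m]}\le Cu/\varepsilon^2$. This proves the first claim for large $C_1$.

Let $K$ be dominant, and use the notation of Lemma 3. Suppose that $\Delta_k>D_k/2$ for all $k\in K$. Let $j=\max K$, so that $|K|\le j$ and $T_K\le Cju/r^2$. We claim that

$$D_j\ge\gamma u\max\{1,\ 2^j/(8\kappa)\}.$$

For $j\le2$ this is part of Definition 1. For $j\ge3$, the union $P$ of the first $j$ slices has $r(P)\le2^{2-j}\le1/2$ and $\sigma^2(P)\ge M/(2\kappa)$. The claim then follows from $D_j\ge B_{\boldsymbol D}(P)$ and adequacy.

Since $D_j/2<\Delta_j\le T_K$, we obtain $\max(\gamma,2^j/\kappa)\le Cj/r^2$, and hence

$$j\le C\log(2\kappa/r).$$

If $r>1/2$, these inequalities give $\gamma\le Ch$, which is impossible for large $C_1$.

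So $r\le1/2$. Let $U$ be the union of the slices in $K$, and write $\sigma^2=\sigma^2(U)\ge M/(2\kappa)$. Put $k_0=\lceil\log_2(2\kappa)\rceil$. Using Cauchy–Schwarz for the slices up to $k_0$ and tapering for the others,

$$\alpha\le8\sqrt L\Big(\sqrt{k_0}\,\sigma+\sum_{k>k_0}\sqrt{M2^{3-k}}\Big)\le C\sqrt{h\sigma^2L}.$$

The last term of (8) is at most $Cu\log^2(2\kappa/r)$. With $\xi=1/(\kappa r)$, we have

$$\log^2(2\kappa/r)\le\big(2h+\log(1+\xi)\big)^2\le Ch^2(1+\xi),\qquad u\xi\le2\sigma^2L/r.$$

Therefore (8) and adequacy give

$$\tfrac12B_{\boldsymbol D}(U)<\sum_{k\in K}\lambda_k\Delta_k\le Ch^2\Big(u+\frac{\sigma^2L}r\Big)\le\frac{Ch^2}\gamma B_{\boldsymbol D}(U).$$

This is again impossible for large $C_1$. □

A *valid raise* multiplies $w_k$ by $1+\varepsilon^2$, for some slice $k$ with $\Delta_k(\boldsymbol w)>D_k$. Put

$$N=\big\lceil2m^2\varepsilon^{-2}\log(2m/\varepsilon)\big\rceil .$$

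**Lemma 5.** *Under the hypotheses of Lemma 4, every sequence of valid raises starting from $\boldsymbol w=(1,\dots,1)$ has length at most $N$. In particular, some $\boldsymbol w$ satisfies $\Delta_k(\boldsymbol w)\le D_k$ for all $k$.*

**Proof.** We show that once a slice $k$ has been raised, it always has $\Delta_k>D_k/2$. Raising another slice can only decrease $S_k$, so it preserves this inequality.

Consider a valid raise of $k$ itself. Write $\eta=\varepsilon^2$, and let $S_k$ and $S_k'$ be the curves before and after the raise. By their definition and by convexity,

$$S_k'(t)\le(1+\eta)S_k(t)\le S_k((1+\eta)t).$$

Suppose the new delay bound were at most $D_k/2$, and let $t\ge0$. If $t+D_k/2\le T_{[m]}$, then $(1+\eta)(t+D_k/2)\le t+D_k$ by Lemma 4, so

$$S_k(t+D_k)\ge S_k'(t+D_k/2)\ge E_k(t).$$

Otherwise $S_k(t+D_k)\ge E_k(t)$ by Lemma 3. So the old delay bound was at most $D_k$, which contradicts validity.

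By Lemma 4, no dominant set consists only of raised slices. Applied to $[m]$, this shows that the smallest weight remains $1$. Now sort the weights. If two consecutive ones had ratio at least $2m/\varepsilon$, the slices above the gap would be a dominant set of raised slices. Hence every weight stays below $(2m/\varepsilon)^m$. Since $\log(1+\varepsilon^2)\ge\varepsilon^2/2$, there are at most $N$ raises in total. □

### 3.4. Rounds and regenerative dynamics

Let $H=\lceil16u/\varepsilon^2\rceil$. A *round* starts at an integer time at which the system is empty just before the arrivals. It ends at the first such time that is at least $H$ slots later. Weights are held fixed within a round. Since GPS is work-conserving, round lengths are i.i.d. and do not depend on the weights. Let $\Lambda$ be the length of a round.

**Lemma 6.** *We have $\mathbb E(\Lambda-2H)^+\le\delta^4H$. Suppose further that the partition is tapered and that $\Delta_k(\boldsymbol w)\le D_k$ for a slice $k$. Then, in one round:*

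*(a) the probability that any work of slice $k$ misses the deadline $D_k$ is at most $\delta^3$;*

*(b) for each $i\in U_k$, the expected work of user $i$ that misses it is at most $\rho_i(2\delta^3+\delta^4)H$.*

**Proof.** Let the round start at time $0$, and write $A[a,t)$ for the total work arriving in slots $a,\dots,t-1$. With $\theta=\varepsilon/(2M)$, (2) gives $\mathbb Ee^{\theta(A[0,1)-1)}\le e^{-\varepsilon^2/(4M)}$. Apply the maximal inequality for nonnegative supermartingales, reading the slots backwards from an integer $t\ge H$. For $x\ge0$ it yields

$$\mathbb P\big(A[a,t)+x>t-a\text{ for some }0\le a\le H\big)\le e^{\theta x}e^{-(t-H)\varepsilon^2/(4M)}. \tag{10}$$

If $\Lambda>t$, the event in (10) occurs with $x=0$: take $a$ to be the last integer time before $H$ at which the system was empty. Summing over $t\ge2H$ gives $\mathbb E(\Lambda-2H)^+\le\delta^4(1+4M/\varepsilon^2)\le\delta^4H$.

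Let $\Omega$ be the event that both of the following hold:

- (i) $A[a,2H)+M\le2H-a$ for all $0\le a\le H$;
- (ii) for every slice $j$ and all integers $0\le a\le b<2H$, the work of slice $j$ arriving in slots $a,\dots,b$, plus $M$, is at most $E_j(b-a)$.

By (10), (i) fails with probability at most $e^{1/4}\delta^4\le\delta^3/2$.

For (ii), cover the first $2H$ slots by consecutive blocks of $\lceil u\rceil$ slots. There are at most $33/\delta$ blocks and at most $1/\delta$ slices. Apply (3) with $y=16L$. Except with probability $33^2\delta^{13}\le\delta^3/2$, every run of whole blocks, with $p$ slots in total, brings every slice $j$ at most $\lambda_jp+\alpha_j\sqrt p+32u$ work. The slots $a,\dots,b$ lie in such a run with $p\le b-a+4u$. Since $\alpha_j\le8\sqrt u$ and $M\le u$, this implies (ii), with $\beta=(4+16+32+1)u$. Thus $\mathbb P(\Omega^c)\le\delta^3$.

Let $\Omega'$ be the larger event obtained by deleting the added $M$ from (i) and (ii). On $\Omega'$, the round ends by time $2H$ and its arrivals obey the envelopes. Consider work of slice $k$ arriving at time $b$, in a backlog period of that slice which began at time $a$. It is finished once the slice has received $E_k(b-a)$ service since time $a$. If it were unfinished at $b+D_k$, the Fact would show that the slice had received at least $S_k(b-a+D_k)\ge E_k(b-a)$, a contradiction. So slice $k$ has no late work on $\Omega'$. This proves (a).

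For (b), fix $t<2H$. Let $\Omega_{i,t}$ be the event that $\Omega$ holds after $A_i[t]$ is replaced by zero. It is independent of $A_i[t]$, and $\Omega\subseteq\Omega_{i,t}\subseteq\Omega'$. So this arrival contributes at most $\rho_i\delta^3$ expected late work to the round. For $t\ge2H$, the event $\{\Lambda>t\}$ is independent of $A_i[t]$. These slots therefore contribute at most $\rho_i\mathbb E(\Lambda-2H)^+$ in total. □

### 3.5. Main theoretical results

**Theorem 1.** *There is an absolute constant $C_2$ with the following property. Let Assumptions 1 and 2 hold, let $(\boldsymbol d,\delta)$ be feasible, and let $s\ge1$. Let*

$$G\ge C_2\,\Gamma_s\log^2(2\kappa). \tag{11}$$

*Then the partition of Algorithm 1 has at most $s$ slices, and with suitable static weights it meets $(G\boldsymbol d,\delta)$. In particular, at most $\max(1,\log_3(1/\varepsilon))$ slices suffice for stretch $O(\log^2(2\kappa))$.*

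**Proof.** By (5) and Lemma 2, the slice deadlines $\boldsymbol D=G\tilde{\boldsymbol d}$ are $Gc_0/(36\cdot29\,\Gamma_s)$-adequate. For large $C_2$ they satisfy the hypotheses of Lemma 4. Lemma 5 gives weights with $\Delta_k\le D_k$ for all $k$.

At most $\tau/H+1$ rounds start before time $\tau$. By Lemma 6(b), every user's late fraction is at most $2\delta^3+\delta^4\le\delta$. Since $G\tilde d_i\le Gd_i$, the scheduler meets $(G\boldsymbol d,\delta)$. The last statement follows by using the number $s'$ defined after Lemma 2. □

**Remark 1** (*The Feasible Region*). The proof uses feasibility only through (5). Running it with $s'$ slices and $G=1$ shows that every $C\log^2(2\kappa)$-adequate vector is feasible. So, under Assumptions 1 and 2, Definition 1 describes the deadlines achievable by arbitrary schedulers up to a factor $O(\log^2(2\kappa))$.

One choice of slices and weights also serves all reliability levels at once. This gives a comparison with exponent-optimal rules such as that of [5]. Write $p_i(x)$ for the late fraction of user $i$ at deadline $x$.

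**Corollary 1.** *Let Assumption 1 hold, let $0<a_i\le1/M$, and let $G$ satisfy (11). Suppose some scheduler has $\liminf_{x\to\infty}-x^{-1}\log p_i(x)\ge a_i$ for all $i$. Then one hierarchical scheduler with at most $s$ slices satisfies, for every $i$,*

$$p_i(x)\le e^{-a_ix/(2G)}\qquad\text{for all }x\ge4G\log(1/\varepsilon)/a_i .$$

**Proof.** For large $L$, the deadlines $d_i=2L/a_i$ are feasible with $\delta=e^{-L}$ and satisfy Assumption 2. Fix such an $L$, and take the partition and weights from the proof of Theorem 1. The functions $E_k$ and $S_k$ are homogeneous of degree one in $(t,L)$. So $\Delta_k$ is proportional to $L$, as is $D_k$, and the inequalities $\Delta_k\le D_k$ hold for every $L$. Apply Lemma 6(b) for each $L\ge2\log(1/\varepsilon)$. □

The weights can also be found from observed performance. Lemma 6 shows that frequent lateness in a slice is evidence that raising its weight is valid, and Lemma 5 limits the number of valid raises. The rule below is given the partition, $\varepsilon$, $\delta$, $M$ and the slice deadlines $\boldsymbol D=G\tilde{\boldsymbol d}$. It needs no other traffic statistics.

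**Algorithm 2: Learning the weights.**

1. Set $z=\log(2m(N+1))$ and $\boldsymbol w=(1,\dots,1)$.
2. Start an *epoch* by setting the counters $\nu,\nu_1,\dots,\nu_m$ to zero.
3. Run one round with weights $\boldsymbol w$. Increase $\nu$ by one. Increase $\nu_k$ by one for each slice $k$ in which some work missed the deadline $D_k$.
4. If $\nu_k<2\delta^3\nu+z$ for all $k$, go to step 3. Otherwise declare an *alarm* for one slice $k$ that violates this inequality.
5. If $N$ raises have been made since step 1 was last executed, go to step 1. Otherwise multiply $w_k$ by $1+\varepsilon^2$ and go to step 2.

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 2 uses at most $2(N+1)$ epochs in expectation over the infinite horizon. For every $\tau$, the expected total work that arrives in the first $\tau$ slots and is late for the deadlines $G\boldsymbol d$ is at most*

$$\delta\rho\tau+C\,M\log(1/\delta)\,m^3\varepsilon^{-4}\log^2(1/\varepsilon).$$

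**Proof.** Call an alarm for slice $k$ *false* if $\Delta_k(\boldsymbol w)\le D_k$. For such a slice, Lemma 6(a) and the inequality $1+(e-1)\delta^3\le e^{2\delta^3}$ show that $\exp(\nu_k-2\delta^3\nu)$ is a supermartingale during the epoch. So, given the past, an epoch ends with a false alarm with probability at most $me^{-z}=1/(2(N+1))$.

Each execution of step 1 begins an *attempt* of at most $N+1$ epochs. With conditional probability at least $1/2$, the attempt has no false alarm. All its alarms then call for valid raises, so by Lemma 5 there are at most $N$ of them, and the attempt never ends. The total number $\mathcal N$ of epochs therefore satisfies $\mathbb E\mathcal N\le2(N+1)$.

At all times $\nu_k\le2\delta^3\nu+z+1$. Let $n_0=\lfloor\tau/H\rfloor+1$. The first $n_0$ rounds cover the first $\tau$ slots, and at most $m(2\delta^3n_0+(z+1)\mathcal N)$ of them contain late work. A round contains at most $\Lambda\le2H+(\Lambda-2H)^+$ work. By Lemma 6, the expected late work is at most

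$$(4m\delta^3+\delta^4)(\tau+H)+4Hm(z+1)(N+1).$$

Since $m\le1/(2\varepsilon)\le\delta^{-1/2}/2$, we have $4m\delta^3+\delta^4\le\delta/2\le\delta\rho$. Finally $H\le Cu/\varepsilon^2$, $z\le C\log(1/\varepsilon)$ and $N\le Cm^2\varepsilon^{-2}\log(1/\varepsilon)$. □

## 4. Performance limits

We now show that the order $\Gamma_s$ cannot be improved, and that neither grouping nor weights can be removed. In each class below, queues are FIFO and nothing is discarded.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\varepsilon\in(0,1/2]$ and one of the three classes of schedulers below. For every sufficiently small $\delta$, there is a feasible instance satisfying Assumptions 1 and 2, with $M=1$ and $\kappa\le2$, on which every scheduler of the class that meets $(G\boldsymbol d,\delta)$ with $G\ge1$ obeys the stated bound.*

*(a) At most $s$ slices, with any partition and any slice-level rule, even one that knows the future: $G\ge c\,\Gamma_s$.*

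*(b) Any number of slices, with any partition, served in a fixed strict priority order: $G\ge c\log(1/\varepsilon)$.*

*(c) One slice per user, served by GPS with any static weights: $G\ge c/\varepsilon$.*

### 4.1. A family of feasible instances

Take $n\ge1/\varepsilon$ users. In each slot, each user receives one unit packet with probability $\rho/n\le\varepsilon$. Then $M=1$, $u=L$ and $\kappa\le2$. Also $\sigma^2(U)\in[1/4,1]$ whenever $\rho(U)\ge1/2$.

Let $\varphi:(\varepsilon,1]\to[1,\infty)$ be nonincreasing, with

$$\int_x^1\varphi(y)\,dy\ge\frac1{4x}\qquad(\varepsilon\le x\le1/2). \tag{12}$$

Put $r_i=1-i\rho/n$ and $d_i=\gamma L\varphi(r_{i-1})$.

Each user occupies an interval of length at most $\varepsilon$, so $d(x)\ge\gamma L\varphi(2x)$ for $\varepsilon<x\le1/2$. For a set $U$ with $r=r(U)\le1/4$, this gives

$$B_{\boldsymbol d}(U)\ge\int_r^{1/2}d(x)\,dx\ge\frac{\gamma L}{16r}.$$

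For $1/4\le r\le1/2$, the same bound follows from $B_{\boldsymbol d}(U)\ge\gamma L/2$. So $\boldsymbol d$ is $\gamma/16$-adequate. By Remark 1, we can fix an absolute constant $\gamma\ge1$ for which all these instances are feasible.

### 4.2. Few slices

**Proof of Theorem 3(a).** Use the notation (6). If $R<9$, then $\Gamma_s<29$ and there is nothing to prove. So let $R\ge9$. Then $\ell>3$, $Q\ge R/\ell\ge2$, and $\log Q\ge\ell-1-\log\ell\ge\ell/4$.

Take $n=\lceil1/\varepsilon\rceil$ and

$$\varphi(x)=1\ \text{ on }(\tfrac12,1],\qquad\varphi(x)=Q^k/x\ \text{ on }\big(q_k,\min(q_{k-1},\tfrac12)\big],\quad1\le k\le s.$$

The integral of $\varphi$ over the $k$th of these last intervals is at least $Q^k\log Q\ge1/(4q_k)$. So (12) holds at each $q_k$ with $k\ge1$, and it clearly holds at $1/2$. Between these points its left side is affine in $\log(1/x)$ and its right side is convex in $\log(1/x)$. Hence (12) holds throughout.

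Suppose a scheduler with at most $s$ FIFO slices meets $(G\boldsymbol d,\delta)$. Let $\tilde d_i$ be the smallest deadline in the slice of user $i$, and put $D_i=G\tilde d_i+1\le2G\tilde d_i$.

*The vector $\boldsymbol D$ is $c_0$-adequate when $\delta$ is small.* If not, take $T$ and $Y$ from Lemma 1. For each slice whose common deadline $D$ is at most $T$, consider the event that its most urgent user receives a packet in slot $\lfloor T-D\rfloor+1$. These events are independent of each other and of $Y$, and each such packet is due by time $T$.

If they all occur and $Y>T$, then at time $T$ some slice still holds work counted in $Y$. By FIFO, the packet behind that work is late. So every window of $T\le L/\varepsilon^2$ slots has expected late work at least $(\rho/n)^s\delta^{1/4}/4$. For small $\delta$ this exceeds $\delta T$, a contradiction.

*Adequacy forces a large stretch.* Let $e_1<\dots<e_p$, with $p\le s$, be the distinct values of $\tilde{\boldsymbol d}$, and let $e_{p+1}=\infty$. For $0\le k\le p$, put $P_k=\{i:d_i<e_{k+1}\}$ and $x_k=r(P_k)$. Then $x_0=1$, $x_p=\varepsilon$ and $e_k=\gamma L\varphi(x_{k-1})$. Users in $P_k\setminus P_{k-1}$ have $\tilde d_i\le e_k$ and total load at most $x_{k-1}$. Hence

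$$B_{\boldsymbol D}(P_k)\le2G\gamma L\sum_{j=0}^{k-1}x_j\varphi(x_j).$$

Let $k\ge1$ be the first index with $x_k\le q_k$. It exists because $x_p=\varepsilon\le q_p$. For $j<k$ we have $x_j\varphi(x_j)\le Q^j$, so the sum is at most $2Q^{k-1}=2/(\Gamma_sq_k)$.

On the other hand, $x_k\le q_k\le1/2$, so adequacy gives $B_{\boldsymbol D}(P_k)\ge c_0L/(4q_k)$. Therefore $G\ge c_0\Gamma_s/(16\gamma)$. □

### 4.3. Priorities alone and weights alone

For (b) and (c) we may assume $\varepsilon\le c_0/9$, since otherwise the bounds follow from $G\ge1$. We keep $\varepsilon$ fixed and let $L\to\infty$. Put $X=c_0L/(9\varepsilon)\ge u$. Both proofs use the following two events.

*Build-up.* Let $U$ satisfy $r(U)\le2\varepsilon$. Apply Lemma 1 with all $D_i=X$, and put $t_0=\lfloor T-X\rfloor+1\le L/\varepsilon^2$. With probability at least $\delta^{1/4}/4$, the work of $U$ arriving before slot $t_0$ exceeds $t_0+X-1$.

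*Continuation.* Let $U'$ be any set of users and let $0<D\le X/\varepsilon$. Consider the event that, for all $y\in[0,D]$, the work of $U'$ arriving in $[t_0,t_0+y]$ is at least $\rho(U')y-X/4$. By Kolmogorov's inequality it fails with probability at most $16(D+1)/X^2$, which is at most $1/2$ for large $L$. It is independent of the build-up.

The arguments below do not use the state at time $0$. They therefore apply after any time shift and give lower bounds on long-run late fractions.

**Proof of Theorem 3(b).** Take $n=\lceil1/\varepsilon\rceil$ and $\varphi(x)=1/(x\varepsilon\log(1/\varepsilon))$. Condition (12) holds because $x\log(1/x)\ge\varepsilon\log(1/\varepsilon)$ on $[\varepsilon,1/2]$.

Let the lowest-priority slice have load $\lambda$. Its first user $i$ has $r_{i-1}\ge\lambda+\varepsilon$, so $d_i\le\gamma L\varphi(\lambda+\varepsilon)$. Put $D=X/(2(\lambda+\varepsilon))$. Use the build-up for all users and the continuation for the higher-priority users.

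On these events, consider a packet of user $i$ arriving at time $t_0$. For each $y\in[0,D]$, the work that has arrived in $[0,t_0+y]$ and takes precedence over this packet exceeds

$$t_0+X-1+(1-\lambda-\varepsilon)y-X/4\ \ge\ t_0+y+X/4-1\ >\ t_0+y.$$

So the packet receives no service by time $t_0+D$. The two events are independent of its arrival. Hence the late fraction of user $i$ at deadline $D$ is at least $\delta^{1/4}/8>\delta$. It follows that $Gd_i>D$, which gives $G>c_0\log(1/\varepsilon)/(18\gamma)$. □

**Proof of Theorem 3(c).** Take $n=\lceil L^5\rceil$ and $\varphi\equiv1/\varepsilon$, which satisfies (12). All deadlines equal $\gamma L/\varepsilon$. Let $i$ be a user of smallest weight, let $U$ be the set of the other users, and put $D=X/(9\varepsilon)$.

Use both the build-up and the continuation for $U$. With probability at least $\delta^{1/4}/8$, throughout $[t_0,t_0+D]$ the unfinished work of $U$ that arrived since time $0$ is at least

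$$X-1-X/4-2\varepsilon D\ge X/2.$$

These two events depend only on the numbers of arrivals of $U$ in the slots $0,\dots,t_0+\lfloor D\rfloor$. There are $O(L)$ such slots, so the total number of arrivals exceeds $L^2$ with probability at most $e^{O(L)-L^2}=o(\delta)$.

Given the numbers, the sets of users with arrivals in different slots are independent and uniform. If the total is at most $L^2$, some user receives two packets with conditional probability at most $L^4/(n-1)\le1/2$. So with probability at least $\delta^{1/4}/32$, at least $X/2$ users in $U$ are backlogged at every time in $[t_0,t_0+D]$, whatever the arrivals of user $i$. Each of them has weight at least $w_i$. User $i$ then receives at most $2D/X<1/\varepsilon$ service in that interval.

Independently, user $i$ receives a packet in each of the $j=\lceil1/\varepsilon\rceil+1$ slots starting at $t_0$ with probability $(\rho/n)^j=\delta^{o(1)}$. The last of these packets is then unserved at time $t_0+D$. So the late fraction of user $i$ at deadline $D-j$ is at least $\delta^{1/4+o(1)}>\delta$. It follows that $Gd_i>D-j\ge D/2$, which gives $G>c_0/(162\gamma\varepsilon)$. □

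## 5. Conclusion

On a fixed-rate link, under Assumptions 1 and 2 and with bounded burstiness ratio, the worst-case stretch of $s$ FIFO slices is $\Theta(\Gamma_s)$. Static weights attain this order, and no dynamic slice-level rule improves it. The number of slices needed for constant stretch is determined by the load, and does not depend on the number of users or the range of their deadlines. Once the users are grouped by Algorithm 1, a simple feedback rule finds weights that give the same aggregate guarantee.

The absolute constants in our proofs are large and have not been optimized, and we have not shown that the factor $\log^2(2\kappa)$ is tight. The results do not cover opportunistic scheduling over fading channels, prescribed minimum shares for slices, or unrelated miss fractions for different users.
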